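# Well connected clusters in asymmetric binary perceptrons – from local entropy to the exact algorithmic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the local entropy (LE) picture of the asymmetric binary perceptron (ABP), fast algorithms succeed as long as some reweighting of the solutions brings out a well connected cluster. We prove a precise form of this statement and show that it is sharp.

First, at every constraint density, *every* probability measure on the solutions splits, up to an arbitrarily small mass, into clusters at linear Hamming distance from one another, such that message passing finds a near-solution from the barycenter of any cluster. Second, we consider all reweightings whose log-weights are Lipschitz in the data and whose LE has a single dominant peak around every reference configuration. Where Lipschitz algorithms fail, every such measure on near-solutions shatters into exponentially small clusters. Where they succeed, some such measure has no bottleneck. Combined with the algorithmic threshold computed by Zhang and Sun, this places the end of connectivity for the zero threshold ABP at $\alpha=0.7624\ldots$, below the window $(0.77,0.78)$ suggested by the worst case LE.

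The main tool is a dimension-free clustering theorem for arbitrary measures in Euclidean space.

**Index Terms: Binary perceptrons; Local entropy; Shattering; Algorithmic thresholds.**

## 1 Introduction

A binary perceptron stores $m\approx\alpha n$ random patterns using $n$ weights equal to $\pm1$. Its typical behavior is by now well understood. For the zero threshold ABP, the capacity $\alpha_c\approx0.833$ was predicted in [4] and proved in [5, 6] subject to numerical conditions, whose verification is reported in [7]. Below capacity almost all solutions are isolated. This was shown first for the symmetric binary perceptron (SBP) [8, 9] and then for a general class that includes the ABP [10].

Algorithms do not appear to find these typical solutions. This paper is about which atypical structures they can find.

## 2 ABP algorithmic hardness

Heuristic ABP solvers work up to $\alpha\approx0.75$–$0.77$. Baldassi et al. [2, 3] explained this by rare dense clusters, which come to dominate when configurations are reweighted by their LE. Stojnic [1] evaluated the worst case LE, in which the reference configuration is arbitrary. He found a breakdown in $(0.77,0.78)$ and suggested that it reflects the computational gap (C-gap).

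The explanation relies on an implication from geometry to computation: *if a well connected cluster exists, then a fast algorithm exists.* To our knowledge no such implication has been proved. Nor is it known how far the best possible reweighting can postpone the loss of connectivity.

### 2.1 Geometry of the C-gap – related prior work

**Clustering.** Shattering of the solution space was proposed as an algorithmic barrier in [11], and it obstructs stable sampling in spherical spin glasses [12]. The idea of biasing the measure to delay clustering is developed in [13], and [14] studies a connected ensemble for the SBP. Both use physics methods. On the rigorous side, [15] gives an algorithm that reaches a wide cluster at small density, and [16] shows that stable algorithms cannot reliably find isolated solutions.

**Overlap gaps.** The overlap gap property [17] and its branching version [18] start from a successful algorithm and deduce that certain constellations of solutions exist. Huang, Sellke and Sun [19] used this method to characterize what Lipschitz algorithms achieve in perceptrons, with a matching message passing algorithm. They propose dense ultrametric trees as the meaning of a rare dense cluster. Zhang and Sun [20, 21] located the resulting threshold of the zero threshold ABP at $\alpha_{\rm reg}=0.7624\ldots$ and reached it in polynomial time. These works obtain their trees, or the corresponding martingales, from an algorithm or an observation process. Whether connectivity alone produces them is a different question.

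### 2.2 Geometry of the C-gap – our contributions

1. **Connectivity forces trees (Theorem 1).** Any measure on a Euclidean ball splits into separated clusters, each of whose barycenters is the root of a densely branching martingale ending at the support. The separation does not depend on the dimension.
2. **A cluster's barycenter is enough to solve the problem (Theorem 2).** This holds simultaneously for all measures on the solutions, however they depend on the data.
3. **In the hard phase every measure breaks up (Theorem 3).** Its clusters have centers far from the output of any given Lipschitz algorithm.
4. **An exact LE criterion (Theorem 4).** Reweightings with single-peaked LE can remain connected where Lipschitz algorithms succeed, and all of them shatter where these algorithms fail. For the zero threshold ABP the boundary is $\alpha_{\rm reg}$ (Corollary 3).

Theorem 1 is the main new ingredient. The passage from martingales to algorithms adapts known ideas: Subag's uniform concentration [22], the budget constraint of [19], incremental message passing [23], and the delayed alternating products of [20]. Continuation from data-dependent starting points also appears in [20, 21]. We give short complete proofs of the versions we need.

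Hardness here always refers to Lipschitz algorithms. Our algorithms return near-solutions, and our constants come from compactness arguments.

#### 2.2.1 Beyond ABP

Theorem 1 uses no disorder and no symmetry. Theorems 2–4 hold for every closed constraint set. For the SBP, every sign-symmetric measure has barycenter zero, so one well connected symmetric set of solutions already yields an algorithm that needs no advice (Corollary 1).

## 3 Mathematical setup and local entropy

Let $m=\lfloor\alpha n\rfloor$ and $A=G/\sqrt n$, where $G\in\mathbb R^{m\times n}$ has independent standard normal entries. For vectors of any length put $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Sign vectors at Hamming distance $dn$ then satisfy $\|x-x'\|^2=4d$. The norms $\|A\|_F$ and $\|A\|_{\rm op}$ are the usual ones. "Whp" means with probability tending to one.

Fix a nonempty closed set $\mathcal U\subset\mathbb R$. The ABP has $\mathcal U=[\kappa,\infty)$ and the SBP has $\mathcal U=[-\kappa,\kappa]$. With $\ell(t)=\min\{1,\operatorname{dist}(t,\mathcal U)\}$, define the cost of $x\in[-1,1]^n$ and its level sets by

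$$
\mathcal E(x)=\frac1n\sum_{a=1}^m\ell((Ax)_a)+\frac1n\sum_{i=1}^n(1-|x_i|),\qquad \mathcal S_e=\{x\in\{\pm1\}^n:\mathcal E(x)\le e\}.
$$

Thus $\mathcal S_0$ is the set of solutions.

Put $\Lambda=2+\sqrt\alpha$. The convex set $\mathcal K=\{\|A\|_{\rm op}\le\Lambda\}$ has probability at least $1-e^{-n/2}$. On it, $\mathcal E$ is Lipschitz in $(A,x)$, uniformly in $n$. Lipschitz constants always refer to $\|\cdot\|_F$ for $A$ and to $\|\cdot\|$ for vectors. With these norms, an $L$-Lipschitz function of $A$ and a standard Gaussian seed $\omega$ has each tail, at distance $t$ from its median, bounded by $e^{-nt^2/2L^2}$.

### 3.1 Algorithms

A *Lipschitz algorithm* is a sequence of maps $\mathcal A(A,\omega)\in[-1,1]^n$ with a Lipschitz constant independent of $n$ [18, 19]. We call the density $\alpha$

- *easy* if for every $\delta>0$ some Lipschitz algorithm has $\limsup_n\mathbb E\,\mathcal E(\mathcal A)\le\delta$;
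- *hard* if for some $\delta>0$ every Lipschitz algorithm has $\liminf_n\mathbb E\,\mathcal E(\mathcal A)\ge\delta$.

A *decoder* is a map $\mathcal D(A,b,\omega)\in[-1,1]^n$ with an additional input $b\in[-1,1]^n$. It performs a bounded number of multiplications by $A$ and $A^T$ and applies fixed functions coordinatewise. It is required to be Lipschitz in $(A,b,\omega)$ for $A\in\mathcal K$, uniformly in $n$.

### 3.2 Clusters, ensembles and their local entropy

Let $\mu$ be a finitely supported probability measure with barycenter $b(\mu)$. An *$(\varepsilon,\zeta)$-clustering* of $\mu$ is a family of sets of positive mass, at pairwise distance at least $\varepsilon$, with total mass at least $1-\zeta$. The *center* $b_C$ of a cluster $C$ is the barycenter of $\mu(\cdot\mid C)$.

For $\mu$ on $\{\pm1\}^n$, the LE around a reference $\bar x\in\{\pm1\}^n$ is

$$
S_\mu(\bar x,d)=\frac1n\log\mu\{x:\langle\bar x,x\rangle=1-2d\}.
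$$

If $\mu$ is uniform on $\mathcal S_0$, then $\max_{\bar x}S_\mu(\bar x,d)+\frac1n\log|\mathcal S_0|$ is the finite $n$ version of the worst case LE of [1].

An *ensemble* is a sequence of measures $\mu_A(x)\propto e^{nH(A,x)}$ on $\{\pm1\}^n$ such that

$$
|H(A,x)-H(A',x)|\le L\|A-A'\|_F\tag{1}
$$

for some $L$ independent of $n$ and $x$. No regularity in $x$ is assumed. The class contains the Gibbs measures of all Lipschitz losses and their replicated versions. It also contains the LE reweightings of [1–3] at finite $\beta$ and $p$, with a Lipschitz penalty in place of the step function.

An ensemble *lives on* $\mathcal S_e$ if $\mu_A(\mathcal S_e)\to1$ in probability. We use three further properties.

- It is *single-peaked* if for each $r>0$ there is $c>0$ such that whp
$$
\max_{\bar x\in\{\pm1\}^n}\mu_A\{x:|\langle\bar x,x-b(\mu_A)\rangle|\ge r\}\le e^{-cn}.\tag{2}
$$
So even for the worst reference, the LE curve approaches its maximum only near one distance. Lower local maxima are allowed.
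- It is *connected* if for each $r>0$, whp any two sets of mass at least $r$ are within distance $r$.
- It is *shattered* if there is $c>0$ such that for each $\zeta>0$ and some $\varepsilon>0$, whp it has an $(\varepsilon,\zeta)$-clustering whose clusters all have mass at most $e^{-cn}$.

A shattered ensemble is not connected, since its clusters can be collected into two groups of comparable mass.

## 4 A generic clustering theorem

This section takes place in an arbitrary Euclidean space. Fix $0<\eta\le1$. A finitely valued random vector $\Delta$ is an *$\eta$-step* if

$$
\mathbb E\Delta=0,\qquad\|\Delta\|\le\eta,\qquad\mathbb E\langle h,\Delta\rangle^2\le\eta\,\|h\|^2\,\mathbb E\|\Delta\|^2\ \text{ for all }h.
$$

Such a step is short and is spread over many directions. An *$\eta$-martingale* is a martingale $0=N_0,\dots,N_T$ on a finite probability space whose increments are, conditionally on the past, $\eta$-steps. It is our version of a densely branching tree. For a finite set $\mathcal S$ define

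$$
f_{\mathcal S,\eta}(y)=\inf_N\mathbb E\operatorname{dist}(y+N_T,\mathcal S),
$$

where $N$ ranges over $\eta$-martingales of any length. This function is $1$-Lipschitz and vanishes on $\mathcal S$. Concatenating martingales gives

$$
f_{\mathcal S,\eta}(y)\le\mathbb Ef_{\mathcal S,\eta}(y+\Delta)\quad\text{for every $\eta$-step }\Delta.\tag{3}
$$

**Theorem 1.** *For all $\eta,\zeta\in(0,1]$ there is $\varepsilon>0$ with the following property. Every probability measure with finite support $\mathcal S$ in the unit ball of a Euclidean space, of any dimension, has an $(\varepsilon,\zeta)$-clustering in which every cluster satisfies $f_{\mathcal S,\eta}(b_C)\le\eta$.*

The proof moves all points toward the origin by local minimization, keeping $f$ small. The minimizers need not depend continuously on the starting point, but nearby points have only boundedly many essentially different ones. The process makes progress until the points have collapsed onto a locally finite set, and that set defines the clusters.

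### 4.1 Stars

Put $R=\eta/2$. A *star* is a finite set with at least two points whose uniform measure, after centering, is an $\eta$-step. A set is *$r$-separated* if its pairwise distances are at least $r$.

**Lemma 1.** *For each $r>0$ there is $K(r)$ such that any $r$-separated set of $K(r)$ points in a ball of radius $R$ contains a star.*

*Proof.* Let $k=\lceil4/\eta\rceil$ and $\tau=\eta r^2/4$. By Ramsey's theorem, a large enough set contains $k$ points whose squared distances all lie in $[d^2,d^2+\tau]$ for some $d\ge r$. Let $Q$ be their matrix of squared distances and $P$ the centering projection. The centered points have Gram matrix $-\frac12PQP$, whose norm is at most $(d^2+k\tau)/2$. Their covariance therefore has norm at most $d^2/2k+\tau/2\le\eta d^2/4$. Its trace is $\sum_{ij}Q_{ij}/2k^2\ge d^2/4$. Finally, each point is within $2R=\eta$ of the mean. ∎

Fix $\delta\le R/4$ with $2\delta+14\delta/\eta<\zeta$. Write $f=f_{\mathcal S,\eta}$ and

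$$
F(y)=f(y)+\delta\|y\|^2 .
$$

This function is $5$-Lipschitz on the ball of radius $2$. An $r$-separated star $Y$ has variance at least $r^2/4$. By (3), its mean $\bar y$ satisfies

$$
F(\bar y)\le\frac1{|Y|}\sum_{y\in Y}F(y)-\frac{\delta r^2}4.\tag{4}
$$

**Lemma 2.** *Let $y$ be a point and $V$ a subspace, and minimize $F(y+v)$ over $v\perp V$, $\|v\|\le R$. The feasible $v$ whose value is within $\delta r^2/5$ of the minimum contain no $r$-separated set of size $K(r)$.*

*Proof.* Otherwise they contain an $r$-separated star. Its mean is feasible, and by (4) its value is below the minimum. ∎

### 4.2 Proof of Theorem 1

Suppose that for each $n$ some measure $\mu_n$, with support $\mathcal S_n$, violates the conclusion for $\varepsilon=1/n$. In this proof a *random variable* is a sequence of functions on the spaces $(\mathcal S_n,\mu_n)$, and $x$ denotes the identity. We write $\mathbf E$ for the limit of $\mathbb E_{\mu_n}$ along a fixed nonprincipal ultrafilter. Conditional expectations are taken at each $n$. All constants below are independent of $n$.

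- A random variable is a *label* if, for some $\varepsilon>0$ and $K$, it takes at most $K$ values on every set of diameter at most $\varepsilon$. Tuples of labels, functions of labels, and variables with boundedly many values are labels. A *vector label* is a label with values in the unit ball.
- A random vector is *tame* if for every $r>0$ there are $\varepsilon>0$ and $K$ such that it maps each set of diameter at most $\varepsilon$ into a union of $K$ sets of diameter at most $r$.
- A random vector $y$ is *admissible* if it is tame and $F(y)\le\delta$ everywhere. Then $\|y\|\le1$ and $f(y)\le\delta$. The identity $x$ is admissible.

Define the seminorm $\|v\|_*=\sup_w\mathbf E\langle v,w\rangle$, with $w$ ranging over vector labels. For any label $\lambda$, taking $w$ to be the direction of $\mathbb E[v\mid\lambda]$ gives

$$
\mathbf E\big\|\mathbb E[v\mid\lambda]\big\|\le\|v\|_*.\tag{5}
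$$

**Claim.** *Let $y$ be admissible, and suppose that $\mathbf E\|y-w\|>2\delta$ for all vector labels $w$. Then for every $\beta>0$ there is an admissible $y'$ with $\|y'-y\|_*\le3\beta$ and $\mathbf EF(y')\le\mathbf EF(y)-\delta^4/5$.*

Let $V$ be a label whose values are subspaces of bounded dimension. At each point let $v_V$ minimize $F(y+v)$ over $v\perp V$, $\|v\|\le R$. We will take $y'=y+v_V$ for a suitable $V$.

*Step 1: $y+v_V$ is admissible for every $V$.* Since $v=0$ is feasible, $F(y+v_V)\le F(y)$. Now fix $r\le1$. A set of sufficiently small diameter splits into boundedly many parts, on each of which $V$ is constant and $y$ varies by at most $\delta r^2/50$. On one part, all values of $v_V$ are $\delta r^2/5$-minimizers of a single problem. By Lemma 2, they are covered by $K(r)$ balls of radius $r$. Hence $y+v_V$ is tame.

*Step 2: $\mathbf EF$ drops by $\delta^4/5$ for every $V$.* Partition the unit ball of each value of $V$ into boundedly many cells of diameter at most $\delta^3/100$. Let $\lambda$ be the label that records $V$ and the cell containing the projection $P_Vy$.

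Call a subset of $\mathcal S_n$ a *$\lambda$-star* if $\lambda$ is constant on it and $y$ maps it bijectively onto a $\delta$-separated star lying in a ball of radius $R/2$. As long as the support of the remaining measure contains a $\lambda$-star, subtract the largest possible multiple of the uniform measure on it. Each subtraction shrinks the support. We end with $\mu_n=\mu_n'+\mu_n''$, where $\mu_n'$ is a combination of uniform measures on $\lambda$-stars and the support of $\mu_n''$ contains no $\lambda$-star.

On the support of $\mu_n''$, choose for each value of $\lambda$ a maximal $\delta$-separated set of values of $y$. Let $w$ be the point of this set nearest to $y$, and put $w=0$ off that support. By Lemma 1, each chosen set has fewer than $K(\delta)$ points in any ball of radius $R/2$. Since $y$ is tame, $\lambda$ is a label and $\delta\le R/4$, it follows that $w$ is a vector label. Therefore

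$$
2\delta<\mathbf E\|y-w\|\le\delta+\lim\mu_n'(\mathcal S_n).
$$

Consider a $\lambda$-star on which $y$ has mean $\bar y$. The vector $P_V^\perp(\bar y-y)$ is feasible and lies within $\delta^3/100$ of $\bar y-y$. So $F(y+v_V)\le F(\bar y)+\delta^3/20$ there. By (4), the average of $F(y)-F(y+v_V)$ over the $\lambda$-star is at least $\delta^3/5$. This difference is nonnegative everywhere, and $\mu_n'$ has limiting mass greater than $\delta$. The stated drop follows.

*Step 3: some $V$ has $\|v_V\|_*\le3\beta$.* Start with $V_1=\{0\}$. Given $V_i$, put $v_i=v_{V_i}$, choose a vector label $w_i$ with $\mathbf E\langle v_i,w_i\rangle\ge\|v_i\|_*-\beta$, and let $V_{i+1}=V_i+\mathbb Rw_i$.

Fix a point of $\mathcal S_n$ and let $I=\{i:\langle v_i,w_i\rangle\ge\beta\}$. Since $v_j\perp w_i$ for $j>i$, the vectors $v_i$ with $i\in I$ are $\beta$-separated. Cover $[0,\delta]$ by intervals of length $\delta\beta^2/5$, and group the indices in $I$ by the interval containing $F(y+v_i)$. Within a group, all the vectors are $\delta\beta^2/5$-minimizers for the subspace with the smallest index. Lemma 2 gives

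$$
|I|\le(5/\beta^2+1)K(\beta).
$$

This bound is uniform over points, and $\langle v_i,w_i\rangle\le1$. Averaging over a long range of indices yields an $i$ with $\mathbf E\langle v_i,w_i\rangle\le2\beta$. This proves the claim.

*Step 4: construction of the clusters.* Apply the claim repeatedly, starting from $y=x$, with $\beta=\delta^4/15$. As $0\le F(y)\le\delta$, it can be applied at most $5/\delta^3$ times. We arrive at an admissible $y$ and a vector label $w$ with

$$
\|x-y\|_*\le\delta,\qquad\mathbf E\|y-w\|\le2\delta.\tag{6}
$$

Say $w$ takes at most $K$ values on each ball of radius $\varepsilon_0$. We use the standard ball growing argument. Put $J=\lceil2K/\delta\rceil$ and $\varepsilon_1=\varepsilon_0/(J+1)$. Let $Z_j(x)$ be the set of values taken by $w$ within distance $j\varepsilon_1$ of $x$. For each $x$, at most $2K$ indices $j\in\{1,\dots,J\}$ have $Z_{j-1}(x)\ne Z_{j+1}(x)$. So for some $j=j(n)$ the points with this property have mass at most $\delta$. Discard them.

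If two remaining points $x,x'$ are within distance $\varepsilon_1$, then $Z_j(x)=Z_{j-1}(x)\subset Z_j(x')$, and conversely. The level sets of $Z_j$ are therefore at distance at least $\varepsilon_1$ from one another.

On each level set let $P$ be the projection onto the span of $Z_j$. Its rank is at most $K$, and $Pw=w$. Subdivide the level set according to the position of $Px$ in a grid of side $\delta/\sqrt K$. Discard the points for which $Px$ is within $\varepsilon_2=\delta^2/(2K^{3/2})$ of a grid hyperplane. Under a random shift of the grid the expected fraction lost is at most $\delta$, so some shift loses no more than that.

We now have an $(\varepsilon,2\delta)$-clustering with $\varepsilon=\min(\varepsilon_1,\varepsilon_2)$. On each cluster, $Px$ varies by at most $\delta$.

*Step 5: the centers.* Let $\chi$ be the cluster containing $x$, with one extra value for discarded points. It is a label. Put $b=\mathbb E[x\mid\chi]$ and $b'=\mathbb E[x\mid\chi,w]$, and let $\mathbf E'$ be $\mathbf E$ restricted to the points that were kept.

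By (5) and (6), $\mathbf E'\|b'-w\|\le3\delta$. Since $Pw=w$ and $\|Pb'-Pb\|\le\delta$, we get $\mathbf E'\|w-Pb\|\le4\delta$. Thus $\mathbf E'\|b'-Pb\|\le7\delta$, and Jensen's inequality gives $\mathbf E'\|b-Pb\|\le7\delta$. Altogether $\mathbf E'\|b-y\|\le13\delta$, and hence

$$
\mathbf E'f(b)\le14\delta.
$$

Discard the clusters with $f(b_C)>\eta$. The limiting mass lost in total is at most $2\delta+14\delta/\eta<\zeta$. Since $\varepsilon$ does not depend on $n$, this contradicts the choice of $\mu_n$. ∎

## 5 ABP fit within the clustering theorem

Fix $e\ge0$ and $s>0$, and put $D=\lceil5/s^2\rceil+1$. We show that any $b$ at which $f_{\mathcal S_e,\eta}$ is small can be decoded. We first extract scalar statistics from the martingale and then build an algorithm that reproduces them.

### 5.1 From martingales to scalar profiles

A *profile* is a pair consisting of the law of a vector $(X_0,\dots,X_D)\in[-2,2]^{D+1}$ and the law of a vector $(U_0,\dots,U_D)$ with $\mathbb EU_j^2\le5\Lambda^2/\alpha$. We measure distances by the sum of the two bounded-Lipschitz distances, which makes the space of profiles compact. The *root* of a profile is the pair of laws of $X_0$ and $U_0$. The root of a vector $b$ is the pair of empirical laws of the entries of $b$ and $Ab$.

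For $j\ge1$ write $s_j^2=\mathbb EX_j^2$. A profile is *valid* if it satisfies the following conditions.

- **(P1)** $\sum_{j=0}^DX_j=\pm1$ almost surely, and $\alpha\,\mathbb E\,\ell(\sum_{j=0}^DU_j)\le e$.
- **(P2)** $\mathbb E[X_j\mid X_{<j}]=0$ and $\mathbb E[U_j\mid U_{<j}]=0$ for $j\ge1$.
- **(P3)** $s\ge s_1\ge\dots\ge s_D$.
- **(P4)** For each $j\ge1$ there are couplings with a standard normal $z_j$ independent of $X_{<j}$, and with a standard normal $\xi_j$ independent of $U_{<j}$, such that
$$
\sqrt{\alpha\,\mathbb E(U_j-s_j\xi_j)^2}\le\mathbb E\,z_jX_j.
$$

Condition (P4) is a discrete counterpart of the budget constraint in [19]. All four conditions pass to weak limits, by uniform integrability of first moments and lower semicontinuity of second moments. So the valid profiles form a compact set.

**Lemma 3.** *Suppose that $b=b_n\in[-1,1]^n$ and $f_{\mathcal S_e,\eta}(b)\le\eta$, where $\eta=\eta_n\to0$. Then there are martingales $M_0,\dots,M_D$ in $[-1,1]^n$, with $M_0$ deterministic and increments $\Delta_j$, such that:*

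1. *$\|M_0-b\|\to0$ and $M_D\in\mathcal S_e$;*
2. *$\sup_{\|h\|\le1}\mathbb E[\langle h,\Delta_j\rangle^2\mid\text{past}]\to0$ in probability;*
3. *$s\ge\|\Delta_1\|\ge\dots\ge\|\Delta_D\|$, up to errors that vanish in probability.*

*Proof.* Take an $\eta$-martingale $N$ with filtration $(\mathcal F_t)$, where $\mathcal F_0$ is trivial, and an $\mathcal F_T$-measurable $x\in\mathcal S_e$ with $\mathbb E\|b+N_T-x\|\le2\eta$. Doob's inequality for $b+N_t-\mathbb E[x\mid\mathcal F_t]$ shows that $\max_t\|N_t\|\le3$ with probability at least $1-2\eta$. Stop $N$ when its norm first exceeds $3$. Now $\|N_t\|\le4$ and $\mathbb E\|b+N_T-x\|^2\to0$.

Let $[N]_t=\sum_{i\le t}\|N_i-N_{i-1}\|^2$, so that $\mathbb E[N]_T\le16$. For stopping times $\sigma\le\tau$,

$$
\|N_\tau-N_\sigma\|^2-([N]_\tau-[N]_\sigma)=2\sum_{\sigma<t\le\tau}\langle N_{t-1}-N_\sigma,N_t-N_{t-1}\rangle .
$$

By the definition of an $\eta$-step, the right side has second moment $O(\eta)$. In particular, $[N]_T<5$ whp.

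For $j<D$ let $\tau_j$ be the first time at which $[N]_t\ge js^2$, or $T$ if there is none. Let $\tau_D=T$. Whp each $[N]_{\tau_j}$ is within $\eta^2$ of $\min(js^2,[N]_T)$. So the increments $N_{\tau_j}-N_{\tau_{j-1}}$ satisfy item 3. Their conditional covariances have norm at most $64\eta$, so they also satisfy item 2. Finally, $M_j=\mathbb E[x\mid\mathcal F_{\tau_j}]$ differs from $b+N_{\tau_j}$ by $o(1)$ in $L^2$. ∎

We will use Gordon's min–max comparison [24] in the following standard form (see also [25]). For compact $\mathcal X\subset\mathbb R^n$ and $\mathcal T\subset\mathbb R^m$, and independent standard Gaussian vectors $z$ and $\xi$,

$$
\mathbb P(A\mathcal X\cap\mathcal T\ne\emptyset)\le2\,\mathbb P\Big(\exists\,\Delta\in\mathcal X,\ u\in\mathcal T:\ \big\|u-\|\Delta\|\xi\big\|\le\langle z,\Delta\rangle\Big).\tag{7}
$$

This is the comparison applied to $\min_{\Delta,u}\max_{\|y\|=1}\langle y,A\Delta-u\rangle$, and it requires no convexity.

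**Lemma 4.** *Take the matrices for different $n$ to be independent. Almost surely the following holds. Whenever $b_n$ satisfies the hypothesis of Lemma 3 along a subsequence, the roots of $b_n$ converge along a further subsequence to the root of a valid profile.*

*Proof. Step 1: a fixed past.* Let $\Pi$ be a profile that violates (P4) at level $j$. A *past* $p$ consists of $j$ vectors in $[-2,2]^n$ and $j$ vectors in $\mathbb R^m$ of norm at most $2\Lambda$. Append $\Delta\in[-2,2]^n$ to the first list and $u\in\mathbb R^m$ to the second. Let $g(p,\Delta,u)$ be the distance from the two resulting joint empirical laws to the laws of $X_{\le j}$ and $U_{\le j}$ under $\Pi$. The function $g$ is Lipschitz, uniformly in $n$.

We claim that for some $c=c(\Pi,j)>0$, all large $n$ and every deterministic $p$,

$$
\mathbb P\big(\min_\Delta g(p,\Delta,A\Delta)\le c\big)\le\tfrac12.\tag{8}
$$

Otherwise (8) fails along a sequence with $c\to0$ and $n\to\infty$. Apply (7) to the sets of $\Delta$ and of $u$, with $\|u\|\le2\Lambda$, on which the respective parts of $g$ are at most $c$. The event on the right of (7) then has probability at least $1/5$.

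Choose realizations in this event on which the law of large numbers holds for $z$ and $\xi$ jointly with $p$. Pass to weak limits of the joint empirical laws. In the limit $z$ and $\xi$ are standard normal and independent of the past, and the inequality in (7) becomes (P4) at level $j$. This contradiction proves (8).

*Step 2: all pasts.* For $\theta>0$, let $\Phi(A,p)$ be the infimum of $\mathbb E_\Delta\,g(p,\Delta,A\Delta)$ over random $\Delta\in[-2,2]^n$ satisfying $\mathbb E\langle h,\Delta\rangle^2\le\theta\|h\|^2$ for all $h$. Such a $\Delta$ has $\mathbb E\|B\Delta\|^2\le\theta\|B\|_F^2$ for every matrix $B$. Hence $\Phi$ is $O(\sqrt\theta)$-Lipschitz in $A$. By (8) its median is at least $c$, so

$$
\mathbb P(\Phi(A,p)\le c/2)\le e^{-c'n/\theta},
$$

with $c'$ independent of $\theta$. Also, $\Phi$ is Lipschitz in $p$ uniformly in $\theta$, and the pasts have nets of size $e^{O(n)}$ at any fixed mesh. For small enough $\theta$, a union bound shows that almost surely, for all large $n$,

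$$
\Phi(A,p)\ge c/4\quad\text{for all }p.\tag{9}
$$

For each $j$, the sets of profiles whose marginals up to level $j$ are at distance less than $c(\Pi,j)/8$ from those of $\Pi$ form an open cover of the profiles violating (P4) at level $j$. Take a countable subcover. We work on the almost sure event that (9) eventually holds for each of its members and that $A\in\mathcal K$ eventually.

*Step 3: the limit.* Take the martingales of Lemma 3. The empirical laws of $(M_0,\Delta_1,\dots,\Delta_D)$ and of its image under $A$ form a random profile. Pass to a subsequence along which its distribution converges, and choose a profile $\Pi^*$ in the support of the limit. The root of $\Pi^*$ is the limit of the roots of $b_n$. It satisfies (P1) and (P3) by Lemma 3.

Let $h$ be a bounded continuous function applied coordinatewise to the past, on the columns or on the rows. By item 2 of Lemma 3, $\langle h,\Delta_j\rangle$ and $\langle h,A\Delta_j\rangle=\langle A^Th,\Delta_j\rangle$, respectively, vanish in probability. These are continuous functions of the profile, up to the factor $m/n$. Hence $\Pi^*$ satisfies (P2).

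Suppose $\Pi^*$ violates (P4) at level $j$, and let $p$ be the actual past of the martingale. For some member of the subcover, the event $\{g(p,\Delta_j,A\Delta_j)<c/8\}$ then has probability at least some $q>0$ for large $n$. So there is a history on which this event has conditional probability at least $q/2$ and the supremum in item 2 is at most $\theta q/2$. Conditioning $\Delta_j$ on this history and this event gives $\Phi(A,p)\le c/8$, contrary to (9). ∎

### 5.2 Practical realization

**Lemma 5.** *For every valid profile there are a decoder $\mathcal D$ and $\tau>0$ such that whp every $b\in[-1,1]^n$ whose root is within $\tau$ of the root of the profile satisfies*

$$
\mathbb P_\omega\big(\mathcal E(\mathcal D(A,b,\omega))\le e+5\alpha s\big)\ge\tfrac12 .
$$

*Proof. Step 1: the decoder.* For $1\le j\le D$ put

$$
Y_j=U_j-s_j\xi_j,\qquad t_j=\sqrt{\alpha\,\mathbb EY_j^2},\qquad w_j=\mathbb E\,z_jX_j.
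$$

By (P4), $t_j\le w_j$. After mixing $z_j$ with independent Gaussian noise we may assume $w_j=t_j$. Sampling the couplings one level at a time, we write

$$
X_j=\phi_j(X_0,z_{\le j},\omega_{\le j}),\qquad Y_j=\psi_j(U_0,\xi_{\le j},\tilde\omega_{\le j}).
$$

Here $X_0$, $U_0$ and the standard normals $z_j,\xi_j,\omega_j,\tilde\omega_j$ are independent. By (P2), each function has mean zero over its two level $j$ arguments.

Let $\xi_{D+1}$ be one more independent standard normal. With the convention $0/0=1$, set

$$
\hat X=\sum_{j=0}^DX_j,\qquad\hat U=U_0+\sum_{j=1}^D\Big(s_j\xi_{j+1}+\frac{w_j}{t_j}Y_j\Big).
$$

Shifting $\xi_j$ to $\xi_{j+1}$ will make the recursion causal. By (P3) the shift costs little: with $s_0=s_{D+1}=0$,

$$
\mathbb E\Big(\hat U-\sum_{j=0}^DU_j\Big)^2=\sum_{j=1}^{D+1}(s_{j-1}-s_j)^2\le2s^2.
$$

Approximate $\phi_j$ and $\psi_j$ in $L^2$ by bounded Lipschitz functions. Subtract their means over the level $j$ arguments, and perturb them if needed so that $s_j,t_j>0$. Redefine all the quantities above using the new functions. Since $\alpha\,\mathbb E(w_j/t_j-1)^2Y_j^2=(w_j-t_j)^2$, the changes in $\hat X$ and $\hat U$ can be made arbitrarily small in $L^2$. With $\Lambda'=1+\sqrt\alpha\Lambda$, condition (P1) lets us arrange

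$$
\alpha\,\mathbb E\,\ell(\hat U)+\Lambda'\big(\mathbb E(|\hat X|-1)^2\big)^{1/2}\le e+2\alpha s.\tag{10}
$$

The decoder sets $u=Ab$ and draws standard Gaussian vectors $\xi^1,\omega^j,\tilde\omega^j$. Put $a_1=0$ and $a_j=\alpha\,\mathbb E[\xi_jY_j]/s_{j-1}$ for $j\ge2$. For $j=1,\dots,D$ it computes, in this order,

$$
\begin{aligned}
y^j&=\psi_j(u,\xi^{\le j},\tilde\omega^{\le j}),&\qquad z^j&=(A^Ty^j-a_jx^{j-1})/t_j,\\
x^j&=\phi_j(b,z^{\le j},\omega^{\le j}),&\qquad\xi^{j+1}&=\big(Ax^j-(w_j/t_j)\,y^j\big)/s_j.
\end{aligned}\tag{11}
$$

With $v=\sum_{j=1}^Dx^j$, it outputs $b+v$ clipped to $[-1,1]^n$. For $A\in\mathcal K$ the cost of the output is at most

$$
\hat{\mathcal E}=\frac1n\sum_a\ell\big((u+Av)_a\big)+\Lambda'\,\big\||b+v|-1\big\|.
$$

From now on we treat $u$ as a free input. The vectors $x^j,y^j$ have bounded entries. So for $\|A\|_{\rm op}\le3\Lambda$, both the output and $\hat{\mathcal E}$ are Lipschitz in $A$, $b$, $u$ and the seed, uniformly in $n$.

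*Step 2: one run.* Let $b,u$ be deterministic, with empirical laws converging to those of $X_0,U_0$. Condition on the action of $A$ on a subspace $V$ and of $A^T$ on a subspace $W$. Assume that both dimensions are bounded and that both restrictions have norm at most $\Lambda$. The unrevealed part of $A$ is $P_W^\perp\tilde AP_V^\perp$, for an independent copy $\tilde A$. Thus $\|A\|_{\rm op}\le3\Lambda$ when $\tilde A\in\mathcal K$.

We claim that $\hat{\mathcal E}$ converges in conditional probability to the left side of (10). We use Gaussian conditioning [26] to show, by induction along (11), that $z^j$ and $\xi^j$ are within $o(1)$ in norm of fresh standard Gaussian vectors $\bar z^j$ and $\bar\xi^j$. All error terms are in probability.

Consider the product $A^Ty^j$. Up to $o(1)$, the vector $y^j$ equals $\psi_j(u,\bar\xi^{\le j},\tilde\omega^{\le j})$. Given everything revealed before $\bar\xi^j$, the latter has independent, bounded, centered entries. So $y^j$ is asymptotically orthogonal to every subspace of bounded dimension known by then. This applies to

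$$
W'=W+\operatorname{span}(y^{<j})\qquad\text{and to}\qquad AV'',\quad V''=V+\operatorname{span}(x^{\le j-2}).
$$

For the same reason, $x^{j-1}$ is asymptotically orthogonal to $V''$. For $j\ge2$, (11) and the law of large numbers give

$$
\langle y^j,Ax^{j-1}\rangle\to s_{j-1}\,\alpha\,\mathbb E[\xi_jY_j],\qquad\|x^{j-1}\|\to s_{j-1}.
$$

With $V'=V+\operatorname{span}(x^{<j})$, we conclude that $P_{V'}A^Ty^j=a_jx^{j-1}+o(1)$. The remaining part is

$$
P_{V'}^\perp A^TP_{W'}^\perp y^j+o(1)=\|P_{W'}^\perp y^j\|\,P_{V'}^\perp\bar z^j+o(1)=t_j\bar z^j+o(1),
$$

with $\bar z^j$ fresh. Hence $z^j=\bar z^j+o(1)$.

For the product $Ax^j$, exchange rows and columns. The vector $x^j$ is asymptotically orthogonal to $V'$ and to $A^TW'$, while $\langle x^j,A^Ty^j\rangle\to t_jw_j$ and $\|y^j\|\to t_j$. Therefore

$$
Ax^j=(w_j/t_j)y^j+s_j\bar\xi^{j+1}+o(1).
$$

This completes the induction. The empirical laws of $b+v$ and $u+Av$ converge to the laws of $\hat X$ and $\hat U$, which proves the claim.

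*Step 3: all starting points.* Fix an integer $k$. Run (11) $k$ times in succession on the same $(A,b,u)$ with independent seeds. Say that a run fails if $\hat{\mathcal E}>e+4\alpha s$.

Earlier runs reveal only information of the kind allowed in Step 2, and that step holds along arbitrary sequences. So there is $\tau=\tau(k)>0$ with the following property for large $n$. If the empirical laws of $(b,u)$ are within $\tau$ of the root, and the revealed restrictions have norm at most $\Lambda$, then the next run has $\hat{\mathcal E}\le e+3\alpha s$ with conditional probability at least $3/4$.

By Gaussian concentration in $\tilde A$ and the seed, that run fails with conditional probability at most $e^{-cn}$. The constant $c$ depends on the Lipschitz constant of $\hat{\mathcal E}$ but *not on $k$*. Consequently

$$
\mathbb E\big[1_{\mathcal K}\,\mathbb P_\omega(\text{fail})^k\big]\le e^{-ckn},\qquad\text{and so}\qquad\mathbb P\big(A\in\mathcal K,\ \mathbb P_\omega(\text{fail})>\tfrac12\big)\le2^ke^{-ckn}.
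$$

The pairs $(b,u)$ within $\tau$ of the root and with $\|u\|\le\Lambda$ contain a net of size $e^{Cn}$ that approximates $\hat{\mathcal E}$ to within $\alpha s$. Here $C$ does not depend on $k$ or $\tau$. Choose $k>C/c$ and take a union bound. The conclusion then holds for all these pairs, including those with $u=Ab$. ∎

Combining the lemmas with Theorem 1 gives the following.

**Theorem 2.** *Fix $\alpha>0$, $\mathcal U$, $e\ge0$ and $\delta>0$. There is a finite list of decoders such that for every $\zeta>0$ there is $\varepsilon>0$ for which the following holds whp. Every probability measure on $\mathcal S_e$ has an $(\varepsilon,\zeta)$-clustering such that, for each cluster $C$, some decoder in the list satisfies*

$$
\mathbb P_\omega\big(\mathcal E(\mathcal D(A,b_C,\omega))\le e+\delta\big)\ge\tfrac12.\tag{12}
$$

*Proof.* Take $s=\delta/(5\alpha)$. By compactness, finitely many of the open neighborhoods from Lemma 5 cover the roots of all valid profiles. Let $O$ be their union, and take the corresponding decoders.

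There is $\eta>0$ such that whp every $b\in[-1,1]^n$ with $f_{\mathcal S_e,\eta}(b)\le\eta$ has its root in $O$. Indeed, suppose this fails for each $\eta=1/k$. With independent matrices, the second Borel–Cantelli lemma gives, almost surely, infinitely many violations for every $k$. A diagonal sequence of violations contradicts Lemma 4.

Now apply Theorem 1 with this $\eta$. Enlarging the support of the measure to $\mathcal S_e$ can only decrease $f$. So every center has its root in $O$, and Lemma 5 gives (12). ∎

**Corollary 1.** *In the setting of Theorem 2 there are $\zeta,\varepsilon>0$ such that whp the following holds. Let $\mu$ be any probability measure on $\mathcal S_e$ under which any two sets of mass at least $\zeta$ are at distance less than $\varepsilon$. Then one of the decoders, started from $b(\mu)$, reaches cost at most $e+2\delta$ with probability at least $1/2$.*

*Proof.* Take $\zeta<1/4$. If all clusters had mass below $\zeta$, they could be collected into two groups of mass at least $\zeta$ each. So some cluster $C$ has mass at least $\zeta$, and the others together have mass less than $\zeta$. Then $\mu(C)\ge1-2\zeta$ and $\|b_C-b(\mu)\|\le4\zeta$. The decoders are Lipschitz and do not depend on $\zeta$, so a small enough $\zeta$ works. ∎

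For a sign-symmetric measure in the SBP, $b(\mu)=0$. The decoders then need no knowledge of $\mu$.

### 5.3 Local entropy and the algorithmic threshold

The next theorem assumes nothing about the measure. In particular, it covers all measures on exact solutions.

**Theorem 3.** *Let $\alpha$ be hard. There is $\rho>0$, and for every $\zeta>0$ there is $\varepsilon>0$, such that for every Lipschitz algorithm $\mathcal A$ the following holds whp. Every probability measure on $\mathcal S_\rho$ has an $(\varepsilon,\zeta)$-clustering in which all centers satisfy $\|b_C-\mathcal A\|\ge\rho$.*

*Proof.* By hardness and Gaussian concentration, there is $\delta>0$ such that every Lipschitz algorithm has cost greater than $3\delta$ whp. Apply Theorem 2 with this $\delta$ and $e=\delta$. Choose $\rho\le\delta$ so small that, for $A\in\mathcal K$, moving $b$ by $\rho$ changes the cost of each decoder by at most $\delta$.

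For each decoder, $\mathcal D(A,\mathcal A,\omega)$ is itself a Lipschitz algorithm, once the matrix passed to $\mathcal D$ is projected onto $\mathcal K$. So whp each of these finitely many compositions has $\mathbb P_\omega(\mathcal E\le3\delta)<1/2$. By (12), no center can then lie within $\rho$ of $\mathcal A$. ∎

To apply this to an ensemble, we need its barycenter to be close to the output of a Lipschitz algorithm. The LE condition (2) provides that.

**Theorem 4.**

*(a) If $\alpha$ is hard, there is $\rho>0$ such that every single-peaked ensemble living on $\mathcal S_\rho$ is shattered.*

*(b) If $\alpha$ is easy, then for every $e>0$ some single-peaked connected ensemble lives on $\mathcal S_e$.*

*Proof.* (a) Take $\rho$ from Theorem 3, put $r=\rho^2/144$, and write $b(A)=b(\mu_A)$. Let $\mathcal G$ be the set of matrices satisfying (2) with this $r$ and its constant $c$. Then $A\in\mathcal G$ whp.

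Let $A\in\mathcal G$ and $\|A-A'\|_F\le c/(4L)$. By (1), $\mu_{A'}\le e^{cn/2}\mu_A$. So for large $n$ and every reference $\bar x$,

$$
|\langle\bar x,b(A')-b(A)\rangle|\le r+2e^{-cn/2}\le2r.
$$

Choosing $\bar x=\operatorname{sign}(b(A')-b(A))$ gives $\|b(A')-b(A)\|^2\le4r$. Barycenters are never more than $2$ apart. Hence, with $L'=8L/c$,

$$
\|b(A)-b(A')\|\le2\sqrt r+L'\|A-A'\|_F\qquad\text{for all }A,A'\in\mathcal G.
$$

On a maximal $(\sqrt r/L')$-separated subset of $\mathcal G$, the map $b$ is therefore $3L'$-Lipschitz. Extend it by Kirszbraun's theorem and clip it to $[-1,1]^n$. The result is a Lipschitz algorithm $\mathcal A$ with $\|\mathcal A-b\|\le6\sqrt r=\rho/2$ on $\mathcal G$.

Apply Theorem 3 to $\mathcal A$ and $\mu_A(\cdot\mid\mathcal S_\rho)$, with $\zeta/2$ in place of $\zeta$. Whp this gives an $(\varepsilon,\zeta)$-clustering of $\mu_A$ with $\|b_C-b(A)\|\ge\rho/2$ for all $C$.

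For a cluster $C$, take the reference $\bar x=\operatorname{sign}(b_C-b(A))$. The function $\langle\bar x,x-b(A)\rangle$ is at most $2$ and has mean at least $\rho^2/8$ on $C$. So it is at least $\rho^2/16$ on a fraction at least $\rho^2/32$ of the mass of $C$. Condition (2), now with $r=\rho^2/16$ and its constant $c'$, gives $\mu_A(C)\le32\rho^{-2}e^{-c'n}$.

(b) Take a Lipschitz algorithm with limiting mean cost at most $\delta$, and fix its seed at a value that does not increase the mean cost. Its cost is then at most $2\delta$ whp. Let $\mu_A$ be the product measure with mean $(1-\delta)\mathcal A(A)$. It is an ensemble, with

$$
H(A,x)=\big\langle\operatorname{artanh}((1-\delta)\mathcal A(A)),x\big\rangle.
$$

By the bounded differences inequality it is single-peaked and connected. Under $\mu_A$, the quantity $\|x-\mathcal A\|^2$ concentrates around a value at most $2\mathcal E(\mathcal A)+2\delta$. So $\mu_A$ lives on $\mathcal S_{O(\sqrt\delta)}$, and it remains to take $\delta$ small. ∎

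For the SBP, the worst case LE of [1] bounds cluster sizes directly, with no assumption on how the set of solutions is chosen.

**Corollary 2.** *Let $\alpha$ be hard for the SBP. There is $\gamma>0$, and for every $\zeta>0$ there is $\varepsilon>0$, such that whp the uniform measure on every nonempty set $W$ of solutions has an $(\varepsilon,\zeta)$-clustering with*

$$
|C|\le\frac1{2\gamma}\max_{\bar x}\big|\{x\in W:d_H(x,\bar x)\le(\tfrac12-\gamma)n\}\big|\quad\text{for every cluster }C.
$$

*Proof.* Use Theorem 3 with $\mathcal A=0$, and put $\gamma=\rho^2/4$. For $\bar x=\operatorname{sign}(b_C)$, the overlap $\langle\bar x,x\rangle$ has mean at least $4\gamma$ on $C$. It is therefore at least $2\gamma$ on a fraction at least $2\gamma$ of $C$. ∎

So in the hard phase, any set of SBP solutions whose worst case LE stays below its total entropy up to distance $\frac12-\gamma$ breaks into exponentially many separated clusters.

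### 5.4 Concrete values – the zero threshold ABP

Let $\mathcal U=[0,\infty)$. Only this subsection uses the following result of Zhang and Sun [20, Theorems 1 and 2]. It concerns maps $\Psi(A,\omega)\in\mathbb R^n$ that are Lipschitz uniformly in $n$ and satisfy $\mathbb E\|\Psi\|^2=1$. There is a number

$$
0.7624006147\le\alpha_{\rm reg}<0.7624262932
$$

with two properties.

- If $\alpha<\alpha_{\rm reg}$, then for every $\eta>0$ some such map is whp within $\eta$ of a solution. Also, a polynomial time algorithm finds an exact solution whp.
- If $\alpha>\alpha_{\rm reg}$, there are $\eta,c_0>0$ such that for every such map, whp no sign vector $x$ within $\eta$ of $\Psi$ has mean deficit $\frac1m\sum_a\max\{0,-(Ax)_a\}\le c_0$.

Clipping $\Psi$ shows that every $\alpha<\alpha_{\rm reg}$ is easy. To see that every $\alpha>\alpha_{\rm reg}$ is hard, suppose a Lipschitz algorithm has mean cost at most $\delta$ along a subsequence. Rescaling it by $1+O(\delta)$ gives a map $\Psi$ as above. With probability at least $1/3$, the vector $\operatorname{sign}(\Psi)$ is within $O(\sqrt\delta)$ of $\Psi$, has cost $O(\sqrt\delta)$, and $A\in\mathcal K$. By Cauchy–Schwarz its mean deficit is then $O(\delta^{1/4})$. This is impossible for small $\delta$. Theorem 4 now gives the following.

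**Corollary 3.** *Consider the densities of the zero threshold ABP at which, for every $e>0$, some single-peaked ensemble lives on $\mathcal S_e$ without being shattered. Their supremum is exactly $\alpha_{\rm reg}=0.7624\ldots$. The same holds with "connected" in place of "not shattered". In particular, if such ensembles exist at density $\alpha$, then exact solutions can be found in polynomial time at every smaller density.*

This value lies within the range reached by practical solvers and strictly below the window $(0.77,0.78)$ of [1, 3]. We have not evaluated the worst case LE curve itself. What follows from Theorem 4 is that already at $\alpha=0.77$, every ensemble concentrated on sufficiently good near-solutions either fails to be single-peaked or is shattered.

## 6 Conclusion

The LE picture links well connected clusters to efficient search. We proved such a link for binary perceptrons. Every measure on the solutions decomposes into separated clusters that can be decoded from their barycenters, and a single-peaked LE makes the barycenter of a reweighted measure a stable function of the data. Together these facts show that the best reweighting of this kind loses connectivity exactly where Lipschitz algorithms stop, which is at $0.7624\ldots$ for the zero threshold ABP.

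Two questions remain. Our proof of Theorem 1 gives no explicit bound on $\varepsilon$, and a quantitative version would relate the absence of bottlenecks to the number of decoding steps. Also, Theorem 1 applies unchanged to multilayer networks and to sparse constraint satisfaction problems, but an analogue of Lemmas 4 and 5 is still needed there.
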